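# Adversarial Learning in Games without Observing the Opponent: Logarithmic Nash-Value Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly plays an unknown zero-sum matrix game against an adaptive adversary and wants to earn the value of the game. When this requires a mixed strategy, existing algorithms beat $\sqrt T$ Nash-value regret only by observing the adversary's actions. We show that this observation is unnecessary for almost every game if the reward noise is additive. Our algorithm sees only its own rewards, knows neither the noise distribution nor the number of the adversary's actions, and achieves $O(\log T)$ instance-dependent regret. Lower bounds of order $\sqrt T$ show that neither "almost every" nor "additive" can be dropped.

We then turn to general feedback. For every class of uniformly nondegenerate games satisfying an overlap condition, we determine the minimax Nash-value regret up to factors polylogarithmic in $T$. It is $\sqrt T$ times the error of estimating the learner's equilibrium strategy from i.i.d. equilibrium play, plus the number of suboptimal actions sampled for this purpose. The resulting rates include $T^{1/4}$ and $T^{1/3}$.

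**Keywords:** Learning in Games; Bandit Learning; Nash-Value Regret; Instance-Dependent Bound; Method of Moments

## 1 Introduction

A player who knows a zero-sum game can secure its value against any opponent. *Nash-value regret* measures how much of this guarantee is lost over $T$ rounds when the game must be learned from noisy rewards. Adversarial bandit algorithms lose $O(\sqrt T)$. Recent work asks when a fixed game allows the logarithmic loss familiar from stochastic bandits.

In the *informed* setting, where the opponent's actions are observed, much is known. Maiti et al. (2025) obtained polylogarithmic regret for $2\times2$ games. Ito et al. (2026) obtained logarithmic regret against the pure-strategy maximin value in games of any size, and asked for similar results against the Nash value. Zhang (2026) then proved an $O(\log^2T)$ bound for every game.

In the *uninformed* setting the learner sees only her reward. Here Ito et al. (2026) proved logarithmic Nash-value regret for games with a strict pure-strategy Nash equilibrium (PSNE). For mixed equilibria, the only known upper bounds have order $\sqrt T$. There are lower bounds of the same order (Maiti et al., 2025; Ito et al., 2026), and observing the opponent has therefore been regarded as essential (Zhang, 2026). **Can a learner who never sees her opponent secure the value of a mixed equilibrium with logarithmic regret?**

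We show that she can. The bandit lower bounds just cited use Bernoulli rewards, and a mixture of Bernoulli laws reveals only its mean. Under additive noise, Gaussian for example, the reward of an action is a mixture of shifted copies of the noise, and its higher moments carry information about the payoffs. If the opponent's average play stays near his equilibrium strategy, these moments determine the learner's equilibrium strategy. If it does not, she earns a surplus that pays for the damage to her estimate.

**Contributions and Organization.**

- Section 2 defines the problem and an explicit set of *generic* games, whose complement has measure zero.
- Section 3 gives an uninformed algorithm with $O(\log T)$ regret in every generic game under unknown additive noise (Theorem 2). On these instances it improves the $O(\log^2T)$ bound of Zhang (2026) while using less feedback. Theorem 7 shows that neither assumption can be removed. In particular, with $\pm1$ rewards, every uninformed learner fails to achieve $o(\sqrt T)$ on almost every game without a PSNE.
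- Section 4 characterizes the minimax regret under general feedback by an estimation problem that has no adversary (Theorem 8). One consequence is a natural example in which the opponent's action can be observed for a fee and the regret is $\tilde\Theta(T^{1/3})$.

### 1.1 Related Work

**Learning in Games.** O'Donoghue et al. (2021) proved $\tilde O(\sqrt T)$ Nash-value regret for informed algorithms. The idea of charging estimation costs to the opponent's deviations appears in Ito et al. (2026) and Zhang (2026). Local adjustment around an estimated equilibrium is due to Maiti et al. (2025), whose lower bounds also perturb the opponent's equilibrium strategy by $T^{-1/2}$. Sandomirskiy (2015) separates bounded from $\sqrt T$ values in repeated games with finitely many hidden states and observed actions.

**Adversarial Bandits.** Our inner algorithm adapts the Prod methods of Even-Dar et al. (2008) and Sani et al. (2014), which have constant regret against one preferred strategy. Müller et al. (2025) obtain such a guarantee with bandit feedback when that strategy is given. Here it must be learned from data that the adversary influences. Our probes sample actions according to estimated gaps, as in Gupta et al. (2019).

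**Mixtures and Deconvolution.** We cancel the unknown noise by comparing two actions. This is the cross-relation idea of multichannel blind deconvolution (Xu et al., 1995; Mulleti et al., 2020). Gassiat et al. (2022) treat unknown noise in a different model. The $T^{1/4}$ rate below reflects the slow estimation of merging mixture components (Chen, 1995).

## 2 Preliminary

**Notations.** We write $\Delta^S$ for the distributions on a finite set $S$, extended by zero outside $S$, and $\|\cdot\|$ for the $\ell_1$ norm. The symbol $C$ denotes an absolute constant and $C_A$ a constant depending only on the game matrix $A$. Both may change between occurrences.

**Problem Statement.** In round $t$ the learner picks $x_t\in[n]$ and the adversary simultaneously picks $y_t\in[m]$. The learner receives an observation drawn from $P_{x_ty_t}$, which includes her reward $r_t$. Under $P_{xy}$ the reward has mean $A_{xy}\in[-1,1]$ and 1-subgaussian noise. We call $M=(P_{xy})$ the *model*. The adversary knows the model, the algorithm, and the whole past.

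**Feedback Models.** The model is *uninformed* if the observation is just $r_t$. Its noise is *additive* if $r_t=A_{x_ty_t}+\varepsilon_t$, where each $\varepsilon_t$ is a fresh draw from a centered 1-subgaussian law $\nu$. This law is otherwise arbitrary and unknown.

**Properties of the Game.** Let $v$ be the value and $(p^*,q^*)$ a Nash equilibrium (NE), with supports $I$ and $J$. Let $\Delta_x=v-(Aq^*)_x$. For $\kappa\in(0,1]$, the game is *$\kappa$-regular* if $p^*_x\ge\kappa$ on $I$, $q^*_y\ge\kappa$ on $J$, $\Delta_x\ge\kappa$ outside $I$, and for all mixed strategies $p,q$,

$$\max_{x\in I}(Aq)_x-v\ge\kappa\|q-q^*\|,\qquad v-\min_{y\in J}(p^\top A)_y\ge\kappa\|p-p^*\|.\tag{1}$$

The game is *generic* if it satisfies three conditions:

- (G1) Its NE is unique.
- (G2) The positive coordinates of $q^*$ are distinct.
- (G3) Distinct multisets of four cells of $I\times J$ have distinct payoff sums.

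Every game with a strict PSNE is generic. Appendix A proves the following.

**Lemma 1.** *A game with a unique NE is $\kappa$-regular for some $\kappa>0$ and has $|I|=|J|$. Lebesgue-almost every $A\in[-1,1]^{n\times m}$ is generic.*

**Goal.** The learner minimizes

$$\mathrm{NR}_T=\sup_{\text{adversary}}\mathbb E\sum_{t=1}^T(v-A_{x_ty_t}).$$

The adversary can switch to $q^*$ at any stopping time, after which every round has nonnegative expected regret. Hence $\mathrm{NR}_T$ also bounds the expected regret at any stopping time $\tau\le T$. For the same reason, in upper bounds we may let a block of rounds cut short by the horizon run to its end.

## 3 Uninformed Learning with Additive Noise

### 3.1 Results and Analysis for Probe-and-Play

The algorithm has a precision parameter $\theta\le1/(64n)$. Let $L=\log(16nT)$. In a block of $N$ rounds, $\tilde r_t$ denotes $r_t$ clipped to $[-R_N,R_N]$, where $R_N=1+2\sqrt{\log N}$.

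**Playing on a candidate support.** For $S\subseteq[n]$, let $\Pi=\{p\in\Delta^S:p_x\ge\theta\text{ on }S\}$. Its vertices are $b^x=\theta\mathbf 1_S+(1-|S|\theta)e_x$ for $x\in S$. Algorithm 1 plays one epoch around an *anchor* $a\in\Pi$, which is the current estimate of $p^*$.

> **Algorithm 1: Anchored-Prod**
>
> **Input:** $S$, a length $N\ge\theta^{-8}$, an anchor $a\in\Pi$, and a rate $0\le\sigma\le N^{-1/4}$ (zero if $S=[n]$).
>
> Set $\eta=N^{-1/2}$ and $w_x=\eta$ for $x\in S$. For $t=1,\dots,N$:
>
> 1. Let $W=1+\sum_xw_x$ and $p^t=(a+\sum_xw_xb^x)/W$.
> 2. Play $x_t\sim\pi^t=(1-\sigma)p^t+\sigma\,\mathrm{Unif}([n]\setminus S)$.
> 3. For $x\in S$, let $z^t_x=\tilde r_t\,(b^x-a)_{x_t}/\pi^t_{x_t}$ and update $w_x\gets w_x(1+\eta z_x^t)$.
> 4. If $\sum_xw_x\ge1$ for the first time in this epoch, halve every $w_x$.

We call step 4 *banking*. It sets aside a gain of order $\sqrt N$, which pays for the larger importance weights that arise once $p^t$ leaves the anchor.

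The procedure $\mathrm{Play}(S)$ runs Algorithm 1 in epochs of lengths $2^s\lceil\theta^{-8}\rceil$, $s=0,1,\dots$, starting from the uniform anchor. An *anchor rule* specifies $\sigma$ and turns each epoch's data into an estimate of $p^*$. The next anchor is a point of $\Pi$ nearest to that estimate.

**The moment rule.** In this section $\sigma=0$. Number the rows of $S$ as $1,\dots,k$ and let $d=2k^2-1$. Let $\mathrm{cum}_j$ be the polynomial expressing the $j$-th cumulant in terms of moments. For a moment array $\psi=(\psi_{x,j})_{x\le k,\,j\le d}$ and a pair $(A',q')\in[-1,1]^{k\times k}\times\Delta^{[k]}$, define

$$\Psi(\psi)=\Big(\psi_{1,1},\ \big(\mathrm{cum}_j(\psi_x)-\mathrm{cum}_j(\psi_1)\big)_{x,j}\Big),\qquad \Phi(A',q')=\Psi\Big(\big(\textstyle\sum_yq'_y(A'_{xy})^j\big)_{x,j}\Big).$$

Let $F(\psi)$ be a maximin strategy of $A'$, where $(A',q')$ minimizes $\|\Phi(A',q')-\Psi(\psi)\|$ and ties are broken measurably. The moment rule returns $F(\hat\psi)$, where

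$$\hat\psi_{x,j}=\frac1N\sum_{t=1}^N\frac{r_t^j\,\mathbf 1[x_t=x]}{\pi^t_x}.$$

**Finding the support.** A *probe* of length $H$ with budgets $(n_x)$ forces row $x$ with probability $n_x/H$ in each round. Otherwise it follows a fresh copy of Exp3.P (Auer et al., 2002), which receives reward $\tilde r_t$ in unforced rounds and zero in forced rounds. The probe returns $\hat\mu_x$, the total reward of the rounds forced on $x$ divided by $n_x$. The absolute constants $c_0,c_1$ below are fixed in Appendix C.

> **Algorithm 2: Probe-and-Play**
>
> Let $D=\theta^{-c_0}$. For cycles $c=0,1,\dots$, use probes of length $H_c=2^c\lceil\theta^{-c_1}L\rceil$:
>
> 1. Probe with $n_x=\theta^{-5}$. Let $\hat\Delta_x=\max_{x'}\hat\mu_{x'}-\hat\mu_x$ and $S=\{x:\hat\Delta_x\le\theta\}$.
> 2. Let $\delta_x=\theta^2$ on $S$ and $\delta_x=\min\{\hat\Delta_x,2\}/4$ outside $S$. Probe with $n_x=12L/\delta_x^2$ to obtain $\hat\mu'$. Let $\ell=\max_{x\in S}\hat\mu'_x$.
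> 3. Accept if $\hat\mu'_x\ge\ell-\theta$ on $S$ and $\hat\mu'_x\le\ell-2\delta_x$ outside $S$. Otherwise start the next cycle.
> 4. Run a fresh copy of $\mathrm{Play}(S)$. Start the next cycle as soon as its total reward after $\tau$ rounds is below $\tau(\ell-3\theta^2)-D$.

**Theorem 2.** *Run Algorithm 2 with the moment rule and $\theta=1/(64n\log L)$. It uses only $n$, $T$ and the rewards. For every $T\ge2$:*

- *If $A$ is generic and the noise is additive, then $\mathrm{NR}_T\le C_A\log T$.*
- *If $A$ has a unique NE, then $\mathrm{NR}_T\le C_A\sqrt T\log^2T$ in every model.*

The proof uses three lemmas. The first two hold for any anchor rule and any model with a $\kappa$-regular game, provided $\theta\le\kappa/64$. They are proved in Appendices B and C.

For an epoch with $S=I$, let $\bar q$ be the empirical distribution of the adversary's actions, and set

$$\mathrm{Reg}=\sum_t(v-A_{x_ty_t}),\quad Z=\sqrt N\|a-p^*\|,\quad Y=\sqrt N\|\bar q-q^*\|,\quad \rho=\min_{t,\,x\in I}\pi^t_x.$$

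**Lemma 3 (one epoch).** *There is a random variable $\xi\ge0$ such that, conditionally on the history before the epoch, the following hold.*

*(a) For every random variable $u\in[0,\sqrt N/2]$, which may depend on the whole epoch, and $\omega=4(Z+2u)/\kappa$,*

$$\mathbb E\,\mathrm{Reg}\le n+2+2\sigma N+\mathbb E\big[\omega(\xi+\log(1+2\omega))-\kappa uY\big]-\tfrac14\sqrt N\,\mathbb P(\mathrm{bank}).$$

*(b) $\mathbb E\xi^2\le Cn^2\,\mathbb E\rho^{-3}$ and $\mathbb E(\xi-C\theta^{-2}\log N)_+\le1/N$.*

*(c) Always $\rho\ge\theta/2$. If there is no banking and $Z\le\kappa\sqrt N/2$, then $\rho\ge\kappa/8$.*

*(d) $\mathbb E\max_{0\le\tau\le N}\sum_{t\le\tau}(v-r_t)\le C\theta^{-3}N^{3/4}$.*

**Lemma 4 (unknown support).** *If $\mathrm{Play}(I)$ has $\mathrm{NR}_T\le B$, then Algorithm 2 has $\mathrm{NR}_T\le CnL/\kappa+\theta^{-C}+2LB$. If $B\le L/\theta$, the last term can be replaced by $4B$.*

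**Lemma 5 (recovery).** *Let $A$ be generic and $S=I$. Let $\psi^*_{x,j}=\mathbb E(A_{xy}+\varepsilon)^j$, with $y\sim q^*$ and $\varepsilon\sim\nu$ independent. Then $\|F(\psi)-p^*\|\le C_A\|\psi-\psi^*\|$ for every array $\psi$.*

**Proof of Theorem 2.** As $T\to\infty$ we have $\theta\to0$ and $\theta^{-C}=o(L)$. Since $\mathrm{NR}_T\le2T$, we may assume that $T$ exceeds any threshold depending only on $A$. In particular, Lemmas 3 and 4 apply and $p^*\in\Pi$.

For the second claim, take $u=0$ in Lemma 3, so that $\omega\le8\sqrt N/\kappa$. An epoch then costs at most $C_A\sqrt N(\theta^{-2}+\log N)$. Thus $B\le C_A\sqrt T\log T$, and Lemma 4 gives the claim.

For the first claim, consider an epoch of $\mathrm{Play}(I)$. Let $V=\mathbb E\rho^{-3}\ge1$, and let $Z_+$ be the value of $Z$ in the next epoch.

The difference $\hat\psi_{x,j}-\sum_y\bar q_y\mathbb E(A_{xy}+\varepsilon)^j$ is an average of martingale differences with conditional variances at most $C_A/\pi^t_x$. Its second moment is therefore at most $C_AV/N$. Replacing $\bar q$ by $q^*$ changes the sum by at most $C_AY/\sqrt N$. Projection onto $\Pi$ at most doubles the distance to $p^*$, so Lemma 5 gives

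$$\mathbb EZ_+^2\le C_1(V+\mathbb EY^2).\tag{2}$$

Here and below, $C_1,C_2,C_3$ depend only on $A$.

Take $u=Y/4$, which is allowed because $Y\le2\sqrt N$. Let $\epsilon=\kappa/(4+8C_1)$. Since $\omega=(4Z+2Y)/\kappa$ and $\omega\log(1+2\omega)$ grows subquadratically,

$$\omega(\xi+\log(1+2\omega))\le\epsilon(Z^2+Y^2)+C_A(1+\xi^2).$$

Add $2\epsilon$ times (2) to Lemma 3(a) and use Lemma 3(b). The coefficient of $\mathbb EY^2$ is $\epsilon+2\epsilon C_1-\kappa/4=0$, so the adversary's deviation cancels:

$$\mathbb E\,\mathrm{Reg}+2\epsilon\,\mathbb EZ_+^2\le C_2V+\epsilon\,\mathbb EZ^2-\tfrac14\sqrt N\,\mathbb P(\mathrm{bank}).$$

By Lemma 3(c) and Markov's inequality,

$$V\le(8/\kappa)^3+(2/\theta)^3\Big(\mathbb P(\mathrm{bank})+\frac{4\,\mathbb EZ^2}{\kappa^2N}\Big).$$

Since $N\ge\theta^{-8}$ and $\theta$ is small, we have $C_2(2/\theta)^3\le\min\{\sqrt N/4,\ \epsilon\kappa^2N/4\}$. Hence

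$$\mathbb E\,\mathrm{Reg}+2\epsilon\,\mathbb EZ_+^2\le C_3+2\epsilon\,\mathbb EZ^2.$$

This telescopes over at most $2L$ epochs, and $Z^2\le8\theta^{-8}$ in the first. We obtain $B\le C_AL\le L/\theta$, and Lemma 4 finishes the proof. ∎

The order $\log T$ is optimal in general, because $m=1$ with Gaussian noise is a stochastic bandit (Lai and Robbins, 1985). Restarting with horizons $2^{2^i}$ gives the logarithmic bound without knowledge of $T$. The constant $C_A$ is uniform over $\nu$, but it is not explicit: it includes a burn-in period and the constant of Lemma 5.

### 3.2 Recovering the Equilibrium from Reward Moments

**Proof of Lemma 5.** The case $k=1$ is trivial, so let $k\ge2$. Write $\bar A=A_{IJ}$ and $q=q^*_J$. Let $\mu_x$ be the law of $\bar A_{xy}$ for $y\sim q$. Cumulants add under convolution and $\nu$ is centered, so $\Psi(\psi^*)=\Phi(\bar A,q)$.

*Step 1: $\Phi(A',q')=\Phi(\bar A,q)$ only if $(A',q')$ is a column permutation of $(\bar A,q)$.*

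Define $\mu'_x$ from $(A',q')$ in the same way, and fix $x\ne1$. The laws $\mu_x*\mu_1'$ and $\mu_1*\mu_x'$ share their first $2k^2-1$ cumulants, hence their first $2k^2-1$ moments. Together they have at most $2k^2$ atoms. Invertibility of the Vandermonde matrix gives

$$\mu_x*\mu'_1=\mu_1*\mu'_x.\tag{3}$$

Let $U,W,U',W'$ be the supports of $\mu_1,\mu_x,\mu_1',\mu_x'$, so that $W+U'=U+W'$. By padding, (G3) also applies to multisets of one or two cells. Thus $|U|=|W|=k$, the $k^2$ sums $u+w$ are distinct, and so are the $k^2$ differences $u-w$.

Fix $w'\in W'$. Each $u\in U$ satisfies $u'-w'=u-w$ for some $u'\in U'$ and $w\in W$. Different $u$ require different $u'$, and $|U'|\le k$, so every $u'$ is used. Every pair $(u',w')$ therefore has a unique representation

$$u'-w'=f(u',w')-g(u',w'),\qquad f(u',w')\in U,\quad g(u',w')\in W,$$

and $f(\cdot,w')$ is a bijection. By symmetry, so is $g(u',\cdot)$.

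Take $u'_1\ne u'_2$ and $w_1'\ne w_2'$, and write $f_{ij}=f(u'_i,w'_j)$ and $g_{ij}=g(u'_i,w'_j)$. The identity $(u_1'-w_1')+(u_2'-w_2')=(u_1'-w_2')+(u_2'-w_1')$ becomes

$$f_{11}+f_{22}+g_{12}+g_{21}=f_{12}+f_{21}+g_{11}+g_{22}.$$

By (G3), $\{f_{11},f_{22}\}=\{f_{12},f_{21}\}$. Since $f_{11}\ne f_{21}$, we get $f_{11}=f_{12}$. So $f$ depends only on $u'$, and likewise $g$ depends only on $w'$. Then $u'-f(u')=w'-g(w')$ is a constant $c$, which means $U'=U+c$ and $W'=W+c$.

Comparing the masses at $u+w+c$ in (3) gives $\mu_x(w)\mu'_1(u+c)=\mu_1(u)\mu'_x(w+c)$. Summing over $w$, or over $u$, shows that $\mu_1'$ and $\mu_x'$ are $\mu_1$ and $\mu_x$ shifted by $c$. The first coordinate of $\Phi$ forces $c=0$.

Thus $\mu'_x=\mu_x$ for every row. Each of these laws has $k$ atoms, so we can permute the columns to make $q'=q$. By (G2), $A'_{xy}$ is then the only atom of $\mu_x$ with mass $q_y$, which is $\bar A_{xy}$.

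*Step 2: the differential of $\Phi$ at $(\bar A,q)$ is injective.*

Let $(\dot A,\dot q)$ lie in its kernel, with $\sum_y\dot q_y=0$. Let $\varphi_x(z)=\sum_yq_ye^{\bar A_{xy}z}$, and let $\dot\varphi_x$ be its derivative in this direction. Since $\log\varphi_x$ generates the cumulants, $\dot\varphi_x/\varphi_x-\dot\varphi_1/\varphi_1$ vanishes to order $2k^2$ at zero. For $x\ne1$, so does

$$\dot\varphi_x\varphi_1-\dot\varphi_1\varphi_x=\sum_{y,y'}\Big[q_y\dot q_{y'}-q_{y'}\dot q_y+z\,q_yq_{y'}(\dot A_{xy'}-\dot A_{1y})\Big]e^{(\bar A_{1y}+\bar A_{xy'})z}.$$

This function solves a homogeneous constant-coefficient differential equation of order $2k^2$, so it is identically zero. Its exponents are distinct, so every bracket vanishes. Thus $\dot q$ is proportional to $q$, hence zero, and all entries of $\dot A$ are equal. The first coordinate of $\Phi$ then gives $\dot A=0$.

*Step 3: stability.*

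The distance from any $(A',q')$ to the nearest column permutation of $(\bar A,q)$ is at most $C_A\|\Phi(A',q')-\Phi(\bar A,q)\|$. This follows from Step 2 near these finitely many points, and from Step 1 and compactness elsewhere.

For the minimizer defining $F(\psi)$, we have $\|\Phi(A',q')-\Phi(\bar A,q)\|\le2\|\Psi(\psi)-\Psi(\psi^*)\|$. The map $\Psi$ is polynomial, and $\psi^*$ is bounded uniformly in $\nu$. So if $\|\psi-\psi^*\|\le1$, then up to a column permutation $A'$ is entrywise within $\delta=C_A\|\psi-\psi^*\|$ of $\bar A$. A maximin strategy of $A'$ guarantees $v-2\delta$ in $\bar A$, and by (1) it lies within $2\delta/\kappa$ of $p^*$. If $\|\psi-\psi^*\|>1$, the lemma is trivial. ∎

### 3.3 Lower Bound

We first show that any low-regret learner can be turned into an estimator of $p^*$.

Let $\mathcal M$ be a class of models with common action sets and a common standard Borel observation space, whose games are all $\kappa$-regular. Let $\mathrm{NR}^*_T=\inf_{\text{learner}}\sup_{M\in\mathcal M}\mathrm{NR}_T$, and write $P^*_x=\sum_yq_y^*P_{xy}$.

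Consider a possibly randomized estimator that is given $I$, together with $N$ independent samples from $P_x^*$ for each $x\in I$ and $K$ for each $x\notin I$. Let $\mathrm{Est}(N,K)$ be the infimum of the $\epsilon$ for which some estimator has $\mathbb P(\|\hat p-p^*\|\le\epsilon)\ge3/4$ in every model of $\mathcal M$. Define

$$\mathrm{Comp}_T=\max_{1\le N\le T}\ \min_{K\in\{0,1,\dots\}}\big\{K+\sqrt N\,\mathrm{Est}(N,K)\big\}.$$

**Lemma 6.** $\mathrm{NR}_T^*\ge\kappa^{3/2}\,\mathrm{Comp}_T/64$.

**Proof.** Suppose a learner has $\mathrm{NR}_T\le R$ on $\mathcal M$, and fix $N\le T$. Let $p^t$ be the conditional law of $x_t$ given her past actions and observations. Let $\bar p$ be the average of $p^1,\dots,p^N$, and let $K'$ count her first $N$ plays that fall outside $I$.

Set $\gamma=\sqrt{\kappa/N}/6$. In round $t$, let the adversary draw from $(1-\gamma)q^*+\gamma e_y$, where $y\in J$ minimizes $\langle p^t,Ae_y\rangle$. By regularity, the round has expected regret at least $\frac\kappa2\sum_{x\notin I}p^t_x+\gamma\kappa\|p^t-p^*\|$. Therefore

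$$\mathbb E\big[\tfrac\kappa2K'+\gamma\kappa N\|\bar p-p^*\|\big]\le R.$$

By Markov's inequality, with probability at least $7/8$,

$$K'\le16R/\kappa\quad\text{and}\quad\sqrt N\|\bar p-p^*\|\le48R/\kappa^{3/2}.\tag{4}$$

The adversary's mixed action has $\chi^2$-divergence at most $\gamma^2/\kappa$ from $q^*$. By the chain rule and data processing, the learner's history has KL divergence at most $1/36$ from her history against i.i.d. play of $q^*$. By Pinsker's inequality, (4) has probability at least $3/4$ against the latter.

An estimator with $K=\lfloor16R/\kappa\rfloor$ can simulate that interaction from its samples and output $\bar p$, giving up if it runs out. Hence $K+\sqrt N\,\mathrm{Est}(N,K)\le64R/\kappa^{3/2}$. ∎

**Theorem 7.** *The following hold for every uninformed learner, even one that knows $T$.*

- *With rewards in $\{-1,+1\}$, we have $\limsup_T\mathrm{NR}_T/\sqrt T>0$ for almost every game without a PSNE.*
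- *There are two fixed $3\times3$ games with unique NEs such that, for any additive noise law and any $T$, one of them has $\mathrm{NR}_T\ge\sqrt T/C$.*

**Proof.** Suppose two regular models have the same $I$ and the same laws $P^*_x$, but different $p^*$. For this pair, $\mathrm{Est}(N,K)$ is at least half the distance between the two strategies. Lemma 6 then gives $\mathrm{NR}^*_T=\Omega(\sqrt T)$.

For the second claim, consider

$$A(u)=\frac14\begin{pmatrix}1+u&1-u&-2\\-2&1&1\\1&-2&1\end{pmatrix},\qquad u\in[-1,1].\tag{5}$$

It has value zero, uniform $q^*$, and $p^*=(\frac13,\frac13+\frac u9,\frac13-\frac u9)$. This NE is unique because it has full support and the matrix has rank two. The games $A(1)$ and $A(-1)$ have the same laws $P^*_x$.

For the first claim, let $A\in(-1,1)^{n\times m}$ have a unique NE with $|I|\ge2$, and let $x=\min I$. For $s$ near 1, obtain $A^s$ by replacing each entry $A_{xy}$ of row $x$ with $v+s(A_{xy}-v)$. This scales one row of $A-v\mathbf 1\mathbf 1^\top$. It preserves uniqueness, $v$, $q^*$ and $Aq^*$, and it divides $p^*_x$ by $s$ before normalization. With $\pm1$ rewards, the laws $P_x^*$ depend only on $Aq^*$. So for $s\ne1$ the regret cannot be $o(\sqrt T)$ on both $A$ and $A^s$.

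The set of such $A$ with regret $o(\sqrt T)$ is Borel, because $\mathrm{NR}_T$ is continuous in $A$. Suppose it contains a compact set $\mathcal K$ of positive measure, on which we may assume $I$ is constant. The value is Lipschitz in $A$, so the map $A\mapsto A^s$ tends to the identity in Lipschitz norm as $s\to1$. The image of $\mathcal K$ thus has measure tending to that of $\mathcal K$, and it eventually lies in any given open neighborhood of $\mathcal K$. It must meet $\mathcal K$ for some $s\ne1$, a contradiction. Lemma 1 completes the proof. ∎

## 4 Extension to General Feedback Models

Lemma 6 is tight. Say that $\mathcal M$ has *overlap* if $\chi^2(P_{xy}\|P^*_x)\le1/\kappa$ for all $x,y$ in every model.

This is automatic for $y\in J$, so it holds for arbitrary feedback when $q^*$ has full support. After decreasing $\kappa$, it also holds for uninformed models with standard Gaussian noise, or with $\pm1$ rewards whose means are bounded away from $\pm1$. Its role is to stop unused columns from producing observations that the estimator is not prepared for.

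**Theorem 8.** *For every class of $\kappa$-regular models with overlap and every $T\ge1$,*

$$\frac{\kappa^{3/2}}{64}\,\mathrm{Comp}_T\ \le\ \mathrm{NR}^*_T\ \le\ \Big(\frac{nmL}{\kappa}\Big)^{C}(1+\mathrm{Comp}_T).$$

The upper bound, proved in Appendix D, uses Algorithm 2 with a different anchor rule. That rule makes an arbitrary i.i.d. estimator valid against any adaptive adversary whose average play is close to $q^*$. No parametric structure is assumed for $\mathcal M$.

In particular, an estimation error of order $N^{-\alpha}$, with $\alpha\le1/2$ and no help from suboptimal rows, corresponds to regret $\tilde\Theta(T^{1/2-\alpha})$. The next two examples show that intermediate rates occur. In both, $q^*$ has full support and the games are uniformly regular by compactness.

- **Merging payoffs: $\tilde\Theta(T^{1/4})$.** Take the games (5) with $u\in[0,1]$, standard Gaussian noise and uninformed feedback. The second moment of $P_1^*$ is $1+(3+u^2)/24$, so $u$ can be estimated to within $O(N^{-1/4})$. Conversely, only $P_1^*$ depends on $u$. By convexity, its $\chi^2$-divergence from the case $u=0$ is at most $\cosh(u^2/16)-1=O(u^4)$. The two-point method gives $\mathrm{Est}=\Theta(N^{-1/4})$.

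- **Paying to see the opponent: $\tilde\Theta(T^{1/3})$.** Take $\begin{pmatrix}u&-u\\-1/4&1/4\end{pmatrix}$ with $u\in[\frac14,\frac12]$ and $\pm1$ rewards. Add a copy of each row that reveals $y_t$ and deducts a fee of $1/4$. Then $q^*$ is uniform and $p_1^*=1/(1+4u)$. Against $q^*$ the free rows return fair coins, while a paid sample of the first row amounts to one $\pm1$ coin with mean $u$. Thus $\mathrm{Est}(N,K)=\Theta((1+K)^{-1/2})$ and $\mathrm{Comp}_T=\Theta(T^{1/3})$.

## 5 Conclusion and Future Research

Under additive noise, rewards alone suffice for logarithmic Nash-value regret in almost every zero-sum game. More generally, in regular games with overlap, the regret is governed by how well the equilibrium strategy can be estimated from equilibrium play.

Three questions remain. First, our guarantees do not cover games with several equilibria. Can they be combined with $\tilde O(\sqrt{nT})$ external regret in every game? Second, the moment rule solves a nonconvex problem in $O(|S|^2)$ variables once per epoch. An efficient rule with an explicit constant would be valuable. Third, for bilinear games one would like the factors in Theorem 8 to depend on the dimensions instead of the numbers of actions.

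## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- H. Bohnenblust, S. Karlin, L. Shapley (1950). Solutions of discrete, two-person games. *Contributions to the Theory of Games I*.
- S. Bubeck, N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*.
- J. Chen (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*.
- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd edition.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
- E. Gassiat, S. Le Corff, L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. arXiv:2006.14226.
- A. Gupta, T. Koren, K. Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
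- S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu (2026). Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- A. Maiti, K. Jamieson, L. Ratliff (2025). On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher (2025). Best of both worlds: Regret minimization versus minimax play. arXiv:2502.11673.
- S. Mulleti, K. Lee, Y. Eldar (2020). Identifiability conditions for compressive multichannel blind deconvolution. arXiv:2001.00613.
- B. O'Donoghue, T. Lattimore, I. Osband (2021). Matrix games with bandit feedback. *UAI*.
- F. Sandomirskiy (2015). On repeated zero-sum games with incomplete information and asymptotically bounded values. arXiv:1509.01727.
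- A. Sani, G. Neu, A. Lazaric (2014). Exploiting easy data in online optimization. *NeurIPS*.
- G. Xu, H. Liu, L. Tong, T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*.
- Y. Zhang (2026). Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

## Appendix A. Technical Lemmas

**Proof of Lemma 1.** If the NE is unique, then $|I|=|J|$, and every action outside a support is strictly suboptimal against the opposing equilibrium strategy (Bohnenblust et al., 1950). So for $q\ne q^*$ near $q^*$,

$$\max_{x\in I}(A(q-q^*))_x=\max_{x\in[n]}(Aq)_x-v>0.$$

The left side is continuous and positively homogeneous in $q-q^*$. The feasible unit directions at $q^*$ form a compact set, which gives the first inequality in (1). The second is symmetric.

The value $v(A)$ is Lipschitz, hence differentiable almost everywhere. Every optimal $p$ satisfies $v(A+te_x\mathbf 1^\top)\ge v(A)+tp_x$ for all real $t$. At a point of differentiability this determines $p_x$, and the same argument applies to $q$. So (G1) holds almost everywhere.

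Condition (G3) fails only on finitely many hyperplanes. Finally, almost everywhere all square submatrices are invertible, and then $q_J^*=vA_{IJ}^{-1}\mathbf 1$. The coordinates of $A_{IJ}^{-1}\mathbf 1$ are distinct rational functions, as diagonal matrices show. So (G2) holds almost everywhere. ∎

**Lemma 9.** *Consider a block of $N\ge2$ rounds.*

*(a) Clipping changes the conditional mean of a reward by at most $1/N$.*

*(b) Suppose that each round, given the past and $y_t$, is assigned to row $x$ with probability $n_x/N$. Let $\hat\mu_x$ be the total reward of these rounds divided by $n_x$. Then for $0<\delta\le6$,*

$$\mathbb P\big(|\hat\mu_x-(A\bar q)_x|>\delta\big)\le2e^{-n_x\delta^2/12}.$$

**Proof.** The change in (a) is at most $\int_{2\sqrt{\log N}}^\infty2e^{-s^2/2}ds\le1/N$.

For (b), a reward with mean $\mu\in[-1,1]$ has $\mathbb Ee^{\lambda r}\le e^{\lambda\mu+\lambda^2/2}\le1+\lambda\mu+3\lambda^2$ when $|\lambda|\le1$. So round $t$ has conditional moment generating function at most $\exp(\frac{n_x}N(\lambda A_{xy_t}+3\lambda^2))$. Apply Markov's inequality to the resulting supermartingale with $\lambda=\pm\delta/6$. ∎

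## Appendix B. Proof of Lemma 3

**Part (c).** Since $p^t\in\Pi$ and $\sigma\le1/2$, we have $\rho\ge\theta/2$. Without banking, $W<2$ throughout, so $p^t\ge a/2$. If also $\|a-p^*\|\le\kappa/2$, then $\rho\ge\kappa/8$.

**Part (b).** Let $h^t_x=\langle b^x-a,Ae_{y_t}\rangle$. Using the weights at the start of round $t$, add an index 0 by setting

$$z^t_0=\sum_xw_xz^t_x/W,\qquad h^t_0=\langle p^t-a,Ae_{y_t}\rangle.$$

For $i\in I\cup\{0\}$ we have $|z^t_i|\le|\tilde r_t|\mathbf 1[x_t\in I]/\pi^t_{x_t}\le2R_N/\theta$. Since $N\ge\theta^{-8}$ and $\theta\le1/64$, this gives $|\eta z^t_i|\le1/2$.

Given the past and $y_t$, the mean of $z^t_i$ is within $2/N$ of $h^t_i$ by Lemma 9(a). Its second and fourth moments are at most $Cn(\min_{x\in I}\pi^t_x)^{-3}$. Define

$$\xi=\max_{i,\ \tau\le N}\ \eta\Big|\sum_{t\le\tau}(z^t_i-h^t_i)\Big|+\max_i\ \eta^2\sum_{t\le N}(z^t_i)^2.$$

Doob's inequality for the first term and Jensen's inequality for the second give $\mathbb E\xi^2\le Cn^2\mathbb E\rho^{-3}$. Azuma's inequality gives $\xi\le C\theta^{-2}\log N$ with probability at least $1-N^{-2}$. Since $\xi\le N$ always, (b) follows.

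**A pathwise inequality.** Step 3 multiplies $W$ by $1+\eta z_0^t$, and banking multiplies it by at most $3/4$. So after round $\tau$,

$$\log W\le n\eta+\eta\sum_{t\le\tau}z^t_0-\tfrac14\mathbf 1[\text{bank by }\tau].$$

For $\lambda\in\mathbb R_+^I$ with $\|\lambda\|\le1$, Jensen's inequality gives $\log W\ge\sum_x\lambda_x\log(w_x/\lambda_x)$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\log w_x\ge\log(\eta/2)+\eta\sum_{t\le\tau}h_x^t-\xi.$$

Now let $p\in\Delta^I$ have all coordinates at least $\kappa/2$, and put $s=\min\{1,4\|p-a\|/\kappa\}$. If $s>0$, the point $a+(p-a)/s=p+(1/s-1)(p-a)$ has coordinates at least $\kappa/4$, so it lies in $\Pi$. Hence $p-a=\sum_x\lambda_x(b^x-a)$ for some $\lambda\ge0$ with $\|\lambda\|=s$. This also holds when $s=0$.

Combining these facts, simultaneously for all such $p$, all $\tau$, and all $\omega\ge s\sqrt N$,

$$\sum_{t\le\tau}z^t_0\ge\sum_{t\le\tau}\langle p-a,Ae_{y_t}\rangle-\omega(\xi+\log(1+2\omega))-n+\tfrac14\sqrt N\,\mathbf 1[\text{bank by }\tau].\tag{6}$$

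**Part (a).** Let $\hat x\in I$ maximize $(A\bar q)_x$, and take $p=(1-\eta u)p^*+\eta u\,e_{\hat x}$. Then $\sqrt N\|p-a\|\le Z+2u$, and (1) gives $N\langle p,A\bar q\rangle\ge Nv+\kappa uY$. Moreover,

$$\mathbb E\,\mathrm{Reg}\le\mathbb E\sum_t\big(v-\langle a,Ae_{y_t}\rangle-z^t_0\big)+2+2\sigma N.$$

Substituting (6) with $\tau=N$ proves (a).

**Part (d).** Take $p=p^*$ and $\omega=\sqrt N$ in (6), and replace $z_0^t$ by $h_0^t$ at a cost of $\sqrt N\xi$. For every $\tau$,

$$\sum_{t\le\tau}\big(v-\langle\pi^t,Ae_{y_t}\rangle\big)\le\sqrt N\big(2\xi+\log(1+2\sqrt N)\big)+n+2\sigma N.$$

We have $\mathbb E\xi\le C\theta^{-3}$ and $\sigma N\le N^{3/4}$. The martingale $\sum_{t\le\tau}(\langle\pi^t,Ae_{y_t}\rangle-r_t)$ has expected maximum at most $C\sqrt N$, which proves (d). ∎

## Appendix C. Proof of Lemma 4

**Choice of $c_0$.** Apply Lemma 3(d), Markov's inequality and a union bound over the geometrically growing epochs. With probability at least $7/8$, every prefix of every epoch of $\mathrm{Play}(I)$ has $\sum_t(v-r_t)\le C\theta^{-3}N^{7/8}$, where $N$ is the length of that epoch. On this event, for all $\tau$,

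$$\sum_{t\le\tau}(v-r_t)\le C\theta^{-3}(\tau+\theta^{-8})^{7/8}\le\theta^2\tau+D.\tag{7}$$

The last step is Young's inequality, with $c_0$ a large absolute constant.

**Regret of a probe.** For a probe of length $H$, let $\mu=A\bar q$ and $X=\max_x\mu_x-v\ge0$. By (1),

$$|\mu_x-(v-\Delta_x)|\le X/\kappa\quad\text{for all }x.\tag{8}$$

Against adaptive rewards in $[0,1]$, Exp3.P has expected regret at most $C\sqrt{nH\log(2n)}$ to the best action in hindsight (Bubeck and Cesa-Bianchi, 2012, Section 3.2). We rescale it to $[-R_H,R_H]$.

Let $\gamma=\sum_xn_x/H$. The total clipped reward that row $x$ would earn in the unforced rounds differs from $(1-\gamma)H\mu_x$ by a martingale of variance at most $CH$ and a bias of at most 1. So the unforced rounds earn at least $(1-\gamma)H(v+\mathbb EX)-Q(H)$ in expectation, where $Q(H)=C\theta^{-1}H^{0.55}$. The forced rounds earn $\sum_xn_x\mathbb E\mu_x$. If $\gamma\le\kappa/4$, then (8) bounds the expected regret of the probe by

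$$Q(H)+\sum_xn_x\Delta_x-\tfrac12H\,\mathbb EX.\tag{9}$$

Let $X_1,X_2$ be the values of $X$ in the two probes of a cycle. Call the cycle *generous* if $\max\{X_1,X_2\}>\theta^2$. Call the first probe *accurate* if all its estimation errors are at most $\theta/4$, and the second if they are at most $\delta_x$. By Lemma 9(b), accuracy fails with probability at most $\theta^6$ and $1/(8T)$, respectively. Recall that $\kappa\ge64\theta$.

**Claim 1.** *If the first probe is accurate and $X_1\le\theta^2$, then $S=I$ and the second budgets satisfy $\sum_xn_x\Delta_x\le300nL/\kappa$. If also the second probe is accurate and $X_2\le\theta^2$, then the cycle accepts and $\ell\le v+2\theta^2$.*

By (8), $|\hat\Delta_x-\Delta_x|\le2\theta/3$. So $S=I$, and $\Delta_x/5\le\delta_x\le\Delta_x/4+\theta/6$ outside $I$. This proves the first part.

For the second part, rows in $I$ have $|\hat\mu'_x-v|\le\theta/32$ and $\hat\mu'_x\le v+2\theta^2$. The other rows have $\hat\mu_x'+2\delta_x\le v-\Delta_x/4+\theta\le\ell$.

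**Claim 2.** *If the second probe is accurate, the cycle accepts, and $\ell<v+3\theta^2$, then $S=I$.*

Acceptance gives $v\le\max_x\mu_x\le\ell+\theta^2$. Thus $X_2<4\theta^2$, and the error in (8) is at most $\theta/16$.

For $x\in S$ we have $\mu_x\ge\ell-\theta-\theta^2\ge v-\theta-2\theta^2$. So $\Delta_x\le2\theta<\kappa$, and $x\in I$. For $x\notin S$ we have $\mu_x\le\ell-\delta_x<v+3\theta^2-\theta/4$. So $\Delta_x>0$, and $x\notin I$.

**Regret of a cycle.** First consider step 4. An inaccurate second probe contributes at most $2T/(8T)$ in expectation. If $S=I$, the step costs at most $B$. In the remaining case, Claim 2 gives $\ell\ge v+3\theta^2$, and the stopping rule gives

$$\sum_t(v-r_t)\le D+1+\max_t|r_t|.$$

By optional stopping, the step then costs at most $D+C\sqrt L$.

Next consider the probes. The second budgets always satisfy $\sum_xn_x\Delta_x\le24L\theta^{-5}$. By Claim 1, this sum has expectation at most

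$$300nL/\kappa+24L\theta^{-5}\big(\theta^6+\mathbb P(\text{generous})\big).$$

Let $G=2Q(H_0)+2\theta^{-6}+D+CnL/\kappa$. Since $n$ and $1/\kappa$ are at most $1/\theta$, a large absolute $c_1$ ensures that $\gamma\le\kappa/4$ in all probes and that

$$\theta^2H_0\ge\max\{96L\theta^{-5},\ 24(G+L/\theta)\}.\tag{10}$$

Also $Q(H_c)\le1.5^cQ(H_0)$. By (9), conditionally on starting, cycle $c$ has expected regret at most

$$1.5^cG+B-\tfrac14\theta^2H_c\,\mathbb P(\text{generous}).$$

**Summing over cycles.** Let $\alpha_c$ be the probability that cycle $c$ starts, and $g_c$ the probability that it starts and is generous. By Claim 1, a non-generous cycle with accurate probes runs to the horizon whenever (7) holds. The three failure probabilities sum to less than $1/2$, so $\alpha_{c+1}\le\alpha_c/2+g_c$. It follows that

$$\sum_c1.5^c\alpha_c\le4+6\sum_c2^cg_c.$$

There are at most $2L$ cycles, so by (10) the total regret is at most $4G+2LB$. If $B\le L/\theta$, we instead use $1.5^cG+B\le1.5^c(G+B)$ and obtain $4(G+B)$. Finally, Young's inequality gives $Q(H_0)\le L+\theta^{-C}$, so $G\le CnL/\kappa+\theta^{-C}$. ∎

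## Appendix D. Proof of Theorem 8

The lower bound is Lemma 6. For the upper bound, take $\theta=\kappa/(64n)$, and write "poly" for a quantity bounded by $(nmL/\kappa)^C$. By Lemma 4, it suffices to bound the regret of $\mathrm{Play}(I)$. For sets $S$ that are not supports in $\mathcal M$, the anchor rule is arbitrary.

**Reduction to estimation.** In Lemma 3(a), take $u=\frac12\sqrt N\,\mathbf 1[Y>\Lambda_1]$. Then $\omega\le12\sqrt N/\kappa$. By the second part of Lemma 3(b), there is a poly quantity $\Lambda_0$, independent of $\Lambda_1$, with

$$\mathbb E\,\mathrm{Reg}\le\Lambda_0(1+\mathbb EZ)+2\sigma N-(\kappa\Lambda_1/2-\Lambda_0)\sqrt N\,\mathbb P(Y>\Lambda_1).\tag{11}$$

Set $\Lambda_1=8\Lambda_0/\kappa$, so that the last coefficient is $3\Lambda_0$. We will construct an anchor rule such that, for some $E=\mathrm{poly}\cdot(1+\mathrm{Comp}_T)$,

$$\sigma N\le E,\qquad\mathbb P(Y\le\Lambda_1,\ Z_+>E)\le2/N.\tag{12}$$

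Since $Z_+\le3\sqrt N$, this gives $\mathbb EZ_+\le E+6+3\sqrt N\,\mathbb P(Y>\Lambda_1)$. When (11) is summed over epochs, its last term cancels this contribution to the next epoch. In the first epoch $Z$ is poly. The total is therefore $\mathrm{poly}\cdot(1+\mathrm{Comp}_T)$, as required.

**The anchor rule.** Let $\beta=\lceil18(2nm+1)\log(2T+1)\rceil$, and let $\Lambda\ge\max\{2\beta,\theta^{-8}\}$ be a poly quantity chosen below. If $N<(2n\Lambda/\theta)^4$, then $\sigma=0$ and any estimate satisfy (12).

Otherwise $N\le2T$, and $N'=\lfloor\theta N/(2\Lambda)\rfloor$ lies in $[1,T]$. Let $K$ minimize $K+\sqrt{N'}\,\mathrm{Est}(N',K)$. Then $K\le\min\{\mathrm{Comp}_T,2\sqrt{N'}\}$. Fix an estimator for $(N',K)$ with accuracy $\epsilon=\mathrm{Est}(N',K)+1/N$. It needs $n_x=N'$ samples of each row in $I$ and $n_x=K$ of each other row. We ignore rows with $n_x=0$.

Set $\sigma=(n-|I|)\Lambda K/N$. This is at most $N^{-1/4}$ and satisfies the first part of (12). When row $x$ is played, decide to keep its observation, before seeing it, with probability $\Lambda n_x/(N\pi^t_x)\le1$. Each round then yields a kept observation of row $x$ with probability exactly $\Lambda n_x/N$.

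After the epoch, shuffle the kept observations of each row, cut out $\beta$ disjoint batches of the required sizes, and apply the estimator to each batch. Return one of the $\beta$ estimates that is within $2\epsilon$ of more than half of them. If this is impossible, return anything.

Call the rule *successful* if more than half of the estimates are within $\epsilon$ of $p^*$. Its output is then within $3\epsilon$ of $p^*$, so

$$Z_+\le6\epsilon\sqrt{2N}\le\mathrm{poly}\cdot(1+\mathrm{Comp}_T).$$

**The hidden counts.** Let $c_{xy}$ count the kept observations of the pair $(x,y)$. Put $c_x=\sum_yc_{xy}$ and $\hat q^x=(c_{xy}/c_x)_y$. Apply Lemma 9(b) with $\mathbf 1[y_t=y]$ as the reward. With probability at least $1-1/N$,

$$\Big|\frac{c_{xy}}{\Lambda n_x}-\bar q_y\Big|\le\sqrt{\frac{12\log(2nmN)}{\Lambda n_x}}\quad\text{for all }x,y.$$

If $Y\le\Lambda_1$, then also $\|\bar q-q^*\|\le\Lambda_1/\sqrt{\Lambda n_x}$. For a large enough poly $\Lambda$, these two bounds imply

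$$c_x\ge\beta n_x\ \text{ for all }x,\qquad\sum_xn_x\|\hat q^x-q^*\|^2\le\kappa/100.\tag{13}$$

**Independent samples.** Fix a count matrix $c$ satisfying (13). Suppose first that row $x$ has $c_x$ i.i.d. samples, each generated by drawing $y\sim\hat q^x$ and then sampling $P_{xy}$. Overlap and the triangle inequality in $L^2(P^*_x)$ give

$$\chi^2\Big(\sum_y\hat q^x_yP_{xy}\,\Big\|\,P_x^*\Big)\le\|\hat q^x-q^*\|^2/\kappa.$$

One batch therefore has KL divergence at most $1/100$ from the input the estimator expects. By Pinsker's inequality, its estimate is $\epsilon$-accurate with probability at least $2/3$. By Hoeffding's inequality, the rule fails with probability at most $e^{-\beta/18}$.

In this experiment the column counts equal $c$ with probability at least $(N+1)^{-nm}$, by the method of types (Cover and Thomas, 2006, Theorem 11.1.4). Conditionally on those counts, the failure probability is thus at most $(N+1)^{nm}e^{-\beta/18}$.

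**Adaptive samples.** In the actual interaction, we may draw in advance an i.i.d. stack from each $P_{xy}$ and read the kept observations from these stacks. We may also draw in advance the shuffles and the estimator's randomness for each possible count matrix.

For fixed $c$, running the rule on the first $c_{xy}$ entries of the stacks has exactly the conditional law just analyzed. There are at most $(N+1)^{nm}$ count matrices. So with probability at least

$$1-(N+1)^{2nm}e^{-\beta/18}\ge1-1/N,$$

the rule succeeds simultaneously for every $c$ satisfying (13). This covers the counts that actually occur, however the adversary produced them. We have proved (12), and with it the theorem. ∎
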